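\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cP}{\mathcal{P}}

\title[Refined Levenshtein bounds of high degree]{Refined Levenshtein bounds of
high degree and exact linear programming bounds for long nonbinary codes near
the Plotkin range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Boyvalenkov, Danev and Stoyanova proposed a refinement of the Levenshtein bound
for $q$-ary codes of length $n$ and proved it in degree three. We prove it in
every degree $m\le n/(C_0q)$, where $C_0$ is an absolute constant. For fixed
$q\ge3$, fixed $\Lambda<2$ and large $n$, we solve the complete Delsarte linear
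program whenever $m\le\Lambda\sqrt n$. An optimal polynomial is obtained by
placing pairs of consecutive integer zeros in an extremal way. The constant $2$
cannot be increased. We also show that the conjectured optimality of the
refinement fails on every interval of relative distances $(\delta,1]$ with
$\delta<(q-1)/q$.
\end{abstract}

\maketitle

\section{Introduction}

Let $H(n,q)$ be the set of words of length $n$ over an alphabet of $q\ge2$
symbols, equipped with the Hamming distance. For $2\le d\le n$ we write
$A_q(n,d)$ for the largest size of a code in $H(n,q)$ with minimum distance at
least $d$, and $\LP_q(n,d)$ for the best upper bound on it which follows from
the linear program of Delsarte \cite{Del}.

Levenshtein \cite{Lev95,Lev} attached to each $d$ a degree $m$ and a feasible
polynomial of that degree. Its double zeros are usually not integers.
Boyvalenkov, Danev and Stoyanova \cite{BDS} replaced each of them by the two
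neighbouring integers. This gives a better bound, provided that the Krawtchouk
coefficients stay non-negative. Their main result \cite[Theorem 4.4]{BDS} is
that they do for $m=3$ and $n\ge q$. They treated $m=4$ asymptotically and
checked many further cases by computer. For fixed $q$, these degrees correspond
to $(q-1)n-qd=O(\sqrt n)$. They also reduced the optimality of their cubic
polynomial to $n-3$ inequalities \cite[Theorem 4.9]{BDS}, which they tested
numerically, and conjectured that for $q\ge3$ the refinement equals
$\LP_q(n,d)$ once $d/n$ exceeds a constant \cite[Conjecture 3.1]{BDS}.

Later progress concerns other aspects of the problem. Balla \cite{Bal} obtained
bounds linear in $n$ for $(q-1)n-qd=o(n^{1/3})$ by a different method. Pang,
Mahdavifar and Pradhan \cite{PMP} studied binary codes with $n-2d$ of order
$\sqrt n$. For fixed $d/n$, the classical binary bounds were improved
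exponentially by OpenAI (see \cite{Barg}) and by Alrabiah and Guruswami
\cite{AG}; see Salmon \cite{Sal} for the exponent of $\LP_2(n,d)$ and
\cite{ABCR} for nonbinary bounds. Our subject is exact values, and we claim no
improvement of these exponents. We are not aware of an earlier proof of the
refinement, or of a solution of the nonbinary program, for all distances
belonging to an unbounded range of degrees.

We prove that the refinement is valid for all $q\ge2$ and all $m\le n/(C_0q)$,
where $C_0$ is an absolute constant (Theorem \ref{feasible}). When $n/q$ is
large, this covers all $d$ with $(q-1)n-qd\le cn$, for an absolute $c>0$. Next,
for fixed $q\ge3$, fixed $\Lambda<2$ and large $n$, we determine $\LP_q(n,d)$
for $m\le\Lambda\sqrt n$ (Theorem \ref{exact}). In terms of the distance, this
is the range
\[
(q-1)n-qd\le c'\sqrt{q-1}\;n^{3/4},\qquad c'<2\ \text{fixed}.
\]
The optimal polynomial has the same shape as in \cite{BDS}, but its zeros are
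chosen by an extremal rule instead of rounding. The constant $2$ is sharp for
this description. As consequences, the cubic bound of \cite{BDS} is optimal for
$q\ge3$ and $n\ge n_0(q)$, while the conjecture fails for every constant below
the Plotkin point $(q-1)/q$. We do not compute $C_0$ or the thresholds for $n$,
so for short codes our results do not replace those of \cite{BDS}.

Section 2 recalls the linear program and the Levenshtein bound. The two refined
polynomials are introduced in Section 3. Their feasibility is proved in Section
4, and Section 5 is concerned with optimality.

\section{Preliminaries}

\subsection{Krawtchouk polynomials and linear programming}

We use the distance $x$ as the variable. The Krawtchouk polynomials
$K_j=K_j^{(n)}$ are given by
\begin{equation}\label{gen}
\sum_jK_j^{(n)}(x)z^j=(1+(q-1)z)^{n-x}(1-z)^x .
\end{equation}
Put $r_j=r_j^{(n)}=\binom nj(q-1)^j$ and $Q_j=K_j/r_j$. Let $\E_n$ be the mean
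with respect to the weights $q^{-n}r_x$, $x=0,\dots,n$. Then
$\E_n[K_iQ_j]=\delta_{ij}$, so a polynomial of degree at most $n$ expands as
$G=\sum G_jK_j$ with $G_j=\E_n[GQ_j]$. From \eqref{gen} one gets
\begin{align}
K_l^{(n-1)}(x-1)&=\sum_{j\le l}K_j^{(n)}(x),\label{shift}\\
q(n-x)K_l^{(n-1)}(x)&=(l+1)K_{l+1}^{(n)}(x)+(n-l)K_l^{(n)}(x).\label{times}
\end{align}
We also use the standard \emph{product rule}: $Q_iQ_j$ is the mean of
$Q_{\mathrm{wt}(X+X')}$, where $X,X'\in\mathbb Z_q^n$ are independent uniform
words of weights $i$ and $j$. Equivalently, $\E_n[K_iK_jQ_l]$ is the number of
words of weight $i$ at distance $j$ from a fixed word of weight $l$.

Let $D=\{d,\dots,n\}$. The number $\LP_q(n,d)\ge A_q(n,d)$ is the minimum of
$G(0)/G_0$ over the polynomials such that
\begin{itemize}
\item[(A1)] $G(x)\le0$ for $x\in D$;
\item[(A2)] $G_0>0$ and $G_j\ge0$ for $1\le j\le n$.
\end{itemize}
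By duality \cite{Del}, $1/\LP_q(n,d)$ is the minimum of $\nu(0)$ over the
probability measures $\nu$ on $\{0\}\cup D$ with $\int Q_j\,d\nu\ge0$ for all
$j$. For such $G$ and $\nu$ we have
\begin{equation}\label{chain}
G_0\le\int G\,d\nu\le G(0)\nu(0).
\end{equation}
A measure is \emph{exact in degree $j$} if it agrees with $\E_n$ on the
polynomials of degree at most $j$.

\subsection{The Levenshtein bound}

For a length $N$, let $p_j=K_j^{(N)}/\sqrt{r_j^{(N)}}$ and $y=(q-1)N-qx$. The
argument of $p_j$ will always be a value of $y$; for all other polynomials it
is a value of $x$. We have
\begin{equation}\label{rec}
\begin{gathered}
yp_j=b_{j+1}p_{j+1}+a_jp_j+b_jp_{j-1},\\
a_j=(q-2)j,\qquad b_j=\sqrt{(q-1)j(N-j+1)}.
\end{gathered}
\end{equation}
The zeros of $p_k$ are the eigenvalues of the $k\times k$ Jacobi matrix $J_k$
of this recurrence. Let $\lambda_k=\lambda_k(N)$ be the largest one. The
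Christoffel--Darboux formula reads
\begin{equation}\label{CD}
(y-\sigma)\sum_{j<k}p_j(\sigma)p_j
=b_k\big(p_{k-1}(\sigma)p_k-p_k(\sigma)p_{k-1}\big).
\end{equation}

With a degree $2k-1+\varepsilon$, $\varepsilon\in\{0,1\}$, we associate
\begin{equation}\label{param}
\begin{gathered}
N=n-1-\varepsilon,\qquad \tau=(q-1)N-q(d-1),\\
\delta_{2k-1+\varepsilon}=1+\big((q-1)N-\lambda_k(N)\big)/q.
\end{gathered}
\end{equation}
We need the following results of Levenshtein \cite[Lemmas 5.29, 5.30, Theorem
5.39, Section 6.2]{Lev}. One has $n=:\delta_0>\delta_1>\delta_2>\cdots$. The
\emph{Levenshtein degree} $m=2k-1+\varepsilon$ of $d$ is defined by
$\delta_m<d\le\delta_{m-1}$; in particular $\lambda_{k-1}<\tau<\lambda_k$, with
$\lambda_0=-\infty$. The zeros of $\sum_{j<k}K_j^{(N)}(d-1)Q_j^{(N)}(x-1)$
satisfy $d<\alpha_1<\dots<\alpha_{k-1}\le n$. The polynomial
\[
f^L(x)=(d-x)(n-x)^\varepsilon\prod_{i=1}^{k-1}(\alpha_i-x)^2
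\]
gives the Levenshtein bound $A_q(n,d)\le L_m=f^L(0)/f^L_0$. Finally,
\begin{equation}\label{quad}
\E_n[G]=\frac{G(0)}{L_m}+\rho_0G(d)+\sum_{i=1}^{k-1}\rho_iG(\alpha_i)
+\varepsilon\rho_kG(n)\qquad(\deg G\le m),
\end{equation}
where $\rho_0,\dots,\rho_{k-1}>0$ and $\rho_k\ge0$.

\section{Two refinements -- rounded and extremal pairs of zeros}

From now on $m$ is the Levenshtein degree of $d$, and $n\ge C_0qm$ with a large
absolute constant $C_0$. A polynomial is \emph{paired} if it has the form
\begin{equation}\label{paired}
G(x)=(d-x)(n-x)^\varepsilon\prod_{i=1}^{k-1}(x_i-x)(x_i+1-x),\qquad x_i\in D,
\end{equation}
for some $k\ge1$ and $\varepsilon\in\{0,1\}$. Paired polynomials satisfy (A1).
Pairs of consecutive nodes are also used in the energy bounds of
\cite{CZ,BDHSS}. The refinement of \cite{BDS} is the \emph{rounded polynomial}
$f$, the paired polynomial of degree $m$ with $x_i\le\alpha_i\le x_i+1$. If
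$\alpha_i$ is an integer, either choice of $x_i$ is allowed.

\begin{lemma}\label{round}
We have $f(\alpha_i)\ge0$, with strict inequality if
$\alpha_i\notin\mathbb Z$. Moreover, $\E_n[xf]\ge\E_n[xf^L]\ge0$.
\end{lemma}

\begin{proof}
Let $P$ be the polynomial \eqref{CD} for $\sigma=\tau$. It is orthogonal to all
polynomials of degree at most $k-2$, so for $i\ne j$ the polynomial
$P^2/((x+1-\alpha_i)(x+1-\alpha_j))$ has $\E_N$-mean zero. It has at most $k$
distinct zeros, hence is negative at some integer. Thus an integer lies
strictly between $\alpha_i$ and $\alpha_j$, and $\alpha_i\notin[x_j,x_j+1]$.
This gives the first claim. Since $\deg x(f-f^L)\le m$, formula \eqref{quad}
yields $\E_n[x(f-f^L)]=\sum\rho_i\alpha_if(\alpha_i)\ge0$. Comparing weights,
we see that for every function $g$
\begin{equation}\label{adj}
\E_n[x(n-x)^\varepsilon g(x-1)]=\mathrm{const}\cdot\E_N[g],
\qquad \mathrm{const}>0.
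\end{equation}
By \eqref{CD}, $\E_n[xf^L]$ is therefore a positive multiple of
$-p_k(\tau)p_{k-1}(\tau)\ge0$.
\end{proof}

Let $\mu$ be the least degree of a paired polynomial $G$ with $\E_n[xG]\ge0$.
By Lemma \ref{round}, $\mu\le m$. An \emph{extremal polynomial} $F$ is a paired
polynomial of degree $\mu$ with the largest value of $\E_n[xF]$. We fix one.
The next lemma is an instance of the classical theory of the discrete moment
problem (cf.\ \cite{Pre}).

\begin{lemma}\label{measure}
There is a probability measure $\nu$, exact in degree $\mu$, which is supported
on $0$ and the zeros of $F$ in $D$. It satisfies $\nu(0)=F_0/F(0)>0$.
\end{lemma}

\begin{proof}
We first find a non-negative measure $\nu'$ on the zeros of $F$ in $D$ with
$\int G\,d\nu'=\E_n[xG]$ for $\deg G<\mu$. For $\mu=1$ take a point mass at
$d$. Let $\mu\ge2$. Then $d\le\delta_1=n-(n-1)/q$, so $|D|>\mu$. For
$1\le j\le\mu$, the polynomials of degree at most $j$ satisfying (A1) form a
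pointed polyhedral cone $\mathcal G_j$. A generator $G$ of an extreme ray has
$j$ simple zeros in $D$. If $G<0$ for $x<d$, then $\E_n[xG]\le0$. Otherwise
(A1) forces the first zero to be $d$ and the others to form consecutive pairs,
apart from a last zero at $n$ when $j$ is even. So $G$ is a positive multiple
of a paired polynomial.

By the minimality of $\mu$ we get $\E_n[xG]\le0$ on $\mathcal G_{\mu-1}$.
Farkas' lemma gives a non-negative measure $\nu'$ on $D$ with the required
moments. Choose it so that $\int(-x)^\mu d\nu'$ is maximal. By linear
programming duality, some $G\in\mathcal G_\mu$ with leading term $(-x)^\mu$
vanishes on the support of $\nu'$. Decomposing into extreme rays, we may take
$G$ paired. Then $0\le\E_n[x(F-G)]=\int F\,d\nu'\le0$, so $F$ vanishes on the
support too.

Put $\nu(x)=\nu'(x)/x$ on $D$ and choose $\nu(0)$ to make the total mass $1$.
Then $\nu$ is exact in degree $\mu$, whence $F_0=\nu(0)F(0)$. Finally, $(d-x)F$
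is non-negative on $\{0,\dots,n\}$ and positive at $0$, so
$dF_0>\E_n[xF]\ge0$.
\end{proof}

\section{Feasibility of the refinements for $m\le n/(C_0q)$}

We compare the coefficients of a paired polynomial with those of Levenshtein's
polynomial, working with Jacobi matrices as in Barg and Nogin \cite{BN}. In
Subsections 4.1--4.3 the length is $N$, $k\ge2$, and $\eta=\sqrt{qk/N}$ is
smaller than a suitable absolute constant. Throughout this section the
constants in $O$, $\ll$, $\asymp$, and the constants $c,C>0$, are absolute. We
write $\E=\E_N$, $\langle G,H\rangle=\E[GH]$, $\|G\|^2=\E[G^2]$, and $\cP_j$
for the polynomials of degree at most $j$.

Put $\zeta_j=\sqrt{r_{j-1}/r_j}=j/b_j$, $b=b_k$ and $\zeta=\zeta_k$. For
$j\le k$ both $b_j$ and $\zeta_j$ increase, and
\[
b_j\ge b\sqrt{j/k},\qquad b\asymp\eta N,\qquad q\zeta\asymp\eta,\qquad
a_k\le qk\ll\eta b .
\]
Furthermore, $\lambda_{k-1}\ge\lambda_1=0$ and
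\begin{equation}\label{edge}
a_k+2b-O(bk^{-2/3})\le\lambda_{k-1}<\lambda_k\le a_{k-1}+2b_{k-1}.
\end{equation}
The upper bound comes from the row sums of $J_k$. For the lower bound, a sine
vector on the last $h=\lfloor k^{1/3}\rfloor$ coordinates gives
$\lambda_{k-1}\ge a_{k-1-h}+2b_{k-h}\cos\frac{\pi}{h+1}$.

\subsection{Estimates for the Christoffel--Darboux kernel}

Fix $\sigma\in(\lambda_{k-1},\lambda_k]$ and put
$\phi_j=p_j(\sigma)/p_{k-2}(\sigma)$, $u=\phi_{k-1}$, $v=-\phi_k$. Then
$\phi_j>0$ for $j<k$, and $v\ge0$. Let
\[
A=\sum_{j<k}\phi_jp_j,\qquad P=(y-\sigma)A=b(up_k+vp_{k-1}).
\]
The recurrence and the confluent form of \eqref{CD} give
\begin{gather}
(\sigma-a_{k-1})u+bv=b_{k-1},\label{uv}\\
\frac{d}{d\sigma}(b_{k-1}u)=\|A\|^2-u^2,\qquad
\frac{d}{d\sigma}\Big(\frac{bv}{u}\Big)=-\frac{\|A\|^2}{u^2}.\label{deriv}
\end{gather}
On $\cP_{k-2}$ consider the form $\langle e,e'\rangle_S=\E[(\sigma-y)ee']$. Its
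matrix $S=\sigma-J_{k-1}$ has least eigenvalue $\sigma-\lambda_{k-1}>0$. For
$e=\sum e_jp_j\in\cP_{k-2}$, with $e_{k-1}=0$, the recurrence shows that
\begin{equation}\label{ground}
\|e\|_S^2=\sum_{j=0}^{k-2}\omega_j
\Big(\frac{e_j}{\phi_j}-\frac{e_{j+1}}{\phi_{j+1}}\Big)^2,
\qquad\omega_j=b_{j+1}\phi_j\phi_{j+1}.
\end{equation}
Let $Z$ be the linear operator with $ZK_j=K_{j-1}$ and $ZK_0=0$. Thus
$Zp_j=\zeta_jp_{j-1}$, and $\|Z\|\le\zeta$ on $\cP_k$.

\begin{lemma}\label{kernel}
{\rm(a)} $u,v\ll1$ and $u+v\ge1/2$.

{\rm(b)} $\|A\|^2\asymp k$, and $\|e\|^2\ll k\|e\|_S^2/(bu)$ for
$e\in\cP_{k-2}$.

{\rm(c)} If $W=tA+e$ with $t\in\mathbb R$ and $e\in\cP_{k-2}$, then
$\|ZW\|_S^2\le\zeta^2\big(\|e\|_S^2+\frac{\sigma}{k}\|W\|^2\big)$.
\end{lemma}

\begin{proof}
(a) This follows from \eqref{edge}, \eqref{uv} and
$b_{k-1}u\le\sigma-a_{k-2}$.

(b) The recurrence for $K_j$ gives $Zy-yZ=1+(q-2)Z-(q-1)Z^2$. Since $P$ is
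orthogonal to $ZA$, we obtain
\[
(1+O(\eta))\|A\|^2=\langle A,(Zy-yZ)A\rangle=\langle A,ZP\rangle
=b(\zeta u^2+\zeta_{k-1}v)\asymp k.
\]
This holds for every $\sigma\in(\lambda_{k-1},\lambda_k]$, and $u\to0$ as
$\sigma\to\lambda_{k-1}$. Integrating \eqref{deriv}, we get
$bu\ll k(\sigma-\lambda_{k-1})$, which is the second claim.

(c) Write $W=\sum W_jp_j$. Then
\[
\|ZW\|_S^2=\sum_{j=1}^{k-1}(\sigma-a_{j-1})\zeta_j^2W_j^2
-2\sum_{j=1}^{k-2}b_j\zeta_j\zeta_{j+1}W_jW_{j+1}.
\]
Put $\kappa_j=j/((q-1)(N-j))\le\zeta^2$. By \eqref{ground},
\[
\Sigma:=\sum_{j=0}^{k-2}\kappa_j\omega_j
\Big(\frac{W_j}{\phi_j}-\frac{W_{j+1}}{\phi_{j+1}}\Big)^2\le\zeta^2\|e\|_S^2 .
\]
The two quadratic forms in the $W_j$ have the same mixed terms. For $j\ge1$ the
coefficient of $W_j^2$ in $\Sigma$ is at least $\kappa_{j-1}(\sigma-a_j)$; for
$j=k-1$ this uses $v\ge0$. It remains to note that
\[
(\sigma-a_{j-1})\zeta_j^2-\kappa_{j-1}(\sigma-a_j)
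=\frac{\sigma}{(q-1)(N-j+1)}\le\frac{\sigma\zeta^2}{k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{shape}
{\rm(a)} For $0\le j\le k-2$ we have $\phi_{j+1}\ge u\phi_j$ and
$\phi_j\le C^{k-1-j}$.

{\rm(b)} Let $w_0,\dots,w_{k-2}\ge0$ satisfy
$w_{j+2}\ge\big(1+\frac12\sqrt{(k-2-j)/k}\big)w_j$ for $j\le k-4$, and put
$M=\sum\phi_jw_j$. Then $\sum w_j\ll M$ and
\[
\Big|\sum w_je_j\Big|\ll\frac{M\|e\|_S}{\sqrt{bu}}
\qquad\Big(e=\sum e_jp_j\in\cP_{k-2}\Big).
\]
\end{lemma}

\begin{proof}
The positive numbers $R_j=b_{j+1}\phi_{j+1}/\phi_j$, $j\le k-2$, satisfy
$R_0=\sigma$ and $R_j=\sigma-a_j-b_j^2/R_{j-1}$. By induction they decrease.
Hence $\phi_{j+1}/\phi_j$ decreases, which gives the first inequality in (a).

Put $M_j=\sum_{i\le j}\phi_iw_i$. Summation by parts, \eqref{ground} and the
Cauchy--Schwarz inequality reduce the last claim of (b) to
\begin{equation}\label{goal}
\sum_{j=0}^{k-2}M_j^2/\omega_j\ll M^2/(bu).
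\end{equation}
For $j\le k-3$ we have $b_{j+1}^2/\sigma<R_j\le\sigma$. If $k$ is bounded, this
gives $\phi_j\asymp1$ for $j\le k-2$, and all the claims follow.

Let $k$ be large and put $\psi_t=\phi_{k-1-t}$. By \eqref{edge} and \eqref{uv},
$0<\psi_0\le3/5$, while $\psi_1=1$. For $1\le t\le k^{1/3}$, formulas
\eqref{rec} and \eqref{edge} give
\[
\psi_{t+1}-2\psi_t+\psi_{t-1}=O(k^{-2/3})(\psi_t+\psi_{t-1}).
\]
Let $T=\lfloor c_1k^{1/3}\rfloor\ge2$ with a small absolute $c_1$. By
induction, $1/5\le\psi_{t+1}-\psi_t\le2$ for $0\le t\le T$, because the total
change of these differences is $O(c_1^2)$. So $\psi_t\asymp t$ for
$1\le t\le T$. As $\psi_{t+1}/\psi_t$ decreases, it is at most $3$ for $t\ge1$
and at most $1+10/T$ for $t\ge T$. This completes (a).

Put $\tilde w_t=w_{k-1-t}$. This sequence is non-increasing along each parity
class, so $\tilde w_{T-1},\tilde w_T\ll M/T^2$. Iterating the hypothesis and
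using $k\asymp T^3$, we find
\[
\tilde w_t\ll MT^{-2}\exp\big(-c(t/T)^{3/2}\big)\qquad(t>T).
\]
Also $\sum_{t\le T}\tilde w_t\ll M$. Thus $\sum w_j\ll M$. In \eqref{goal}, put
$j=k-1-t$. The term $t=1$ equals $M^2/(b_{k-1}u)$, and a term with $2\le t\le T$
is $O(M^2/(bt^2))$. For $t>T$,
\[
\frac{M_j}{\psi_t}\le\sum_{t'\ge t}\exp(10t'/T)\,\tilde w_{t'}
\ll\frac MT\exp(-t/T),\qquad \omega_j\gg\frac{b\psi_t^2}{\sqrt{t+1}} .
\]
These terms contribute $O(M^2/b)$, and \eqref{goal} follows.
\end{proof}

\subsection{Linearization coefficients}

Fix $1\le l\le2k-1$ and put $c_{ij}=\E[p_ip_jQ_l]\ge0$ for $0\le i,j\le k$.

\begin{lemma}\label{lin}
{\rm(a)} $c_{i+1,j+1}\ge c_{ij}$ for $i,j<k$.

{\rm(b)} $c_{i,j+2}\ge\big(1+\frac12\sqrt{(i-j-1)/k}\big)c_{ij}$ for
$j+2\le i$.

{\rm(c)} For $1\le t\le k$, the matrix $(c_{ij})_{i,j<t}$ has norm at most
$4\sum_{j<t}c_{tj}$.

{\rm(d)} $\sum_jc_{ij}\le(3\zeta)^l$, and $c_{ij}=0$ for $|i-j|>l$.
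\end{lemma}

\begin{proof}
By the product rule,
\[
c_{ij}=\frac1{\sqrt{r_ir_j}}\sum\frac{l!}{l_1!\,l_2!\,l_3!}(q-2)^{l_2}
\binom{N-l}{h}(q-1)^h,
\]
where the sum is over the non-negative $(l_1,l_2,l_3,h)$ with $l_1+l_2+l_3=l$,
$l_1+l_2+h=i$ and $l_2+l_3+h=j$. We compare such sums term by term. Put
$E=N-l-h$, so that $N-i=E+l_3$, $N-j=E+l_1$ and $E\ge8k$.

(a) Replacing $h$ by $h+1$ multiplies a term by the square root of
\[
\frac{E(j+1)}{(E+l_3)(h+1)}\cdot\frac{E(i+1)}{(E+l_1)(h+1)}.
\]
Both factors are at least $1$, since $j\ge h+l_3$, $i\ge h+l_1$ and $E\ge h+1$.

(b) Here $l_1=l_3+i-j\ge2$. Passing to $(l_1-1,l_2,l_3+1,h+1)$ multiplies a
term by at least
\[
\frac{l_1}{l_3+1}\cdot\frac{j+1}{h+1}\cdot\frac{E}{E+l_1}
\ge(1+X)\Big(1-\frac{l_1}{8k}\Big),\quad
X=\min\Big\{1,\frac{i-j-1}{l_3+1}+\frac{l_3}{k}\Big\}.
\]
Since $X\ge(l_1-1)/k\ge l_1/(2k)$, this is at least $1+X/2$. The inequality of
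arithmetic and geometric means gives $X\ge\sqrt{(i-j-1)/k}$.

(c) A term of $c_{jj}$ has $l_1=l_3$. If $l_3\ge1$, it is at most twice the
term $(l_1+1,l_2,l_3-1,h)$ of $c_{j+1,j-1}$. The term $(0,l,0,h)$ equals the
term $(1,l-1,0,h+1)$ of $c_{j+1,j}$ multiplied by
$(q-2)(h+1)/(lb_{j+1})\le q\zeta\le1$. Thus
$c_{jj}\le2c_{j+1,j-1}+c_{j+1,j}$. Together with (a), this bounds every row sum
by $4\sum_{j<t}c_{tj}$.

(d) We have $r_h/\sqrt{r_ir_j}\le\zeta^{l_1+2l_2+l_3}$, so the sum is at most
$(2\zeta+(q-2)\zeta^2)^l$. The last claim holds because $i-j=l_1-l_3$.
\end{proof}

\subsection{Comparison of the coefficients}

\begin{proposition}\label{compare}
Let $\tau>\lambda_{k-1}$ and $\sigma=\min\{\tau,\lambda_k\}$, and assume that
$u\ge\eta/4$. Let $U\in A+\cP_{k-2}$ and $V(x)=U(x-1)$. Write
\[
g=(y-\tau)UV=\sum g_lK_l,\qquad g^*=PA=\sum g_l^*K_l .
\]
If $g_0\ge g_0^*=buv$, then
\[
g_l=(1+O(\sqrt\eta))\,g_l^*\ge0\quad(l\ge1),\qquad g_0=buv+O(\eta^2b),\qquad
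\tau-\sigma\ll q\eta .
\]
\end{proposition}

\begin{proof}
Write $U=A+e$ and $V=A+e'$ with $e,e'\in\cP_{k-2}$, and put
$\Delta^2=\|e\|_S^2+\|e'\|_S^2$. By \eqref{gen}, $(1-Z)V=(1+(q-1)Z)U$, that is,
\begin{equation}\label{VU}
e'-e=V-U=Z\big(V+(q-1)U\big).
\end{equation}
Hence $\|V-U\|\ll\eta\|U\|$ and $\E[UV]\ge\frac12\|U\|\|V\|$. As $P$ is
orthogonal to $\cP_{k-2}$,
\begin{equation}\label{g0}
0\le g_0-buv=-\langle e,e'\rangle_S-(\tau-\sigma)\E[UV].
\end{equation}
So $\langle e,e'\rangle_S\le0$. Now \eqref{VU} and Lemma \ref{kernel} give
\[
\Delta^2\le\|e'-e\|_S^2\ll\eta^2\big(\Delta^2+b+\Delta^2/u\big).
\]
Since $\eta^2/u\le4\eta$ is small, we conclude that $\Delta^2\ll\eta^2b$. By
\eqref{g0},
\begin{equation}\label{small}
g_0-buv\ll\eta^2b,\qquad(\tau-\sigma)\|U\|\|V\|\ll\eta^2b .
\end{equation}
Lemma \ref{kernel}(b) gives $\|e\|^2\ll k\eta$, so $\|U\|\|V\|\asymp k$ and
$\tau-\sigma\ll\eta^2b/k\asymp q\eta$.

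Fix $1\le l\le 2k-1$. Put $M=\sum_{j\le k-2}\phi_jc_{k-1,j}$ and
$M'=\sum_{j\le k-1}\phi_jc_{kj}$. Lemmas \ref{shape}(a) and \ref{lin}(a) give
$M'\ge uM$. Therefore
\begin{equation}\label{main}
g_l^*\ge b(uM'+vM)\ge b(u^2+v)M\gg bM .
\end{equation}
We estimate the three terms of
\[
g_l-g_l^*=\E[P(e+e')Q_l]+\E[(y-\sigma)ee'Q_l]-(\tau-\sigma)\E[UVQ_l].
\]
By Lemma \ref{lin}(b), Lemma \ref{shape}(b) applies to $w_j=c_{kj}$ and to
$w_j=c_{k-1,j}$. So the first term is
$\ll b(uM'+vM)\Delta/\sqrt{bu}\ll\sqrt\eta\,g_l^*$.

The third term occurs only if $\sigma=\lambda_k$. Then $v=0$ and $u\ge1/2$, so
$\sum_{j<k}c_{kj}\ll M'\ll g_l^*/b$. By Lemma \ref{lin}(c) and \eqref{small},
this term is $O(\eta^2g_l^*)$.

For the second term, let $\chi_i\in\cP_{k-2}$ be orthonormal eigenvectors of
$S$, with eigenvalues $s_i$. Then
$(y-\sigma)\chi_i=-s_i\chi_i+\beta_ip_{k-1}$, where
$\beta_i=b_{k-1}\langle\chi_i,p_{k-2}\rangle$. Put
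$\gamma_i=\E[p_{k-1}\chi_iQ_l]$, $C_{ij}=\E[\chi_i\chi_jQ_l]$ and
$H_{ij}=\E[(y-\sigma)\chi_i\chi_jQ_l]$. We have
\[
H_{ij}+s_iC_{ij}=\beta_i\gamma_j,\qquad H_{ij}+s_jC_{ij}=\beta_j\gamma_i .
\]
Since $\sqrt{s_is_j}$ lies between $s_i$ and $s_j$, it follows that
\[
|H_{ij}+\sqrt{s_is_j}\,C_{ij}|\le|\beta_i\gamma_j|+|\beta_j\gamma_i| .
\]
The matrix $(C_{ij})$ has norm $O(M)$ by Lemmas \ref{lin}(c) and
\ref{shape}(b). The sums $\sum\beta_i^2/s_i$ and $\sum\gamma_i^2/s_i$ are the
squared norms, with respect to $\|\cdot\|_S$, of the functionals
$e\mapsto b_{k-1}e_{k-2}$ and $e\mapsto\sum c_{k-1,j}e_j$. The first is at most
$b/u$ by the last term of \eqref{ground}. The second is $O(M^2/(bu))$ by Lemma
\ref{shape}(b). The Cauchy--Schwarz inequality and \eqref{main} now give
\[
|\E[(y-\sigma)ee'Q_l]|\ll(M+M/u)\Delta^2\ll\eta bM\ll\eta g_l^*.\qedhere
\]
\end{proof}

\subsection{The refined bounds}

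\begin{theorem}\label{feasible}
There is an absolute constant $C_0$ with the following property. Let $q\ge2$,
let $m$ be the Levenshtein degree of $d$, and let $n\ge C_0qm$. Then the
rounded and the extremal polynomials satisfy
\[
f_0\ge f_1\ge\dots\ge f_m>0,\qquad F_0\ge F_1\ge\dots\ge F_\mu>0 .
\]
Consequently $A_q(n,d)\le F(0)/F_0$ and
\[
A_q(n,d)\le\frac{f(0)}{f_0}
=\Big(\frac1{L_m}+\sum_{i=1}^{k-1}\rho_i\frac{f(\alpha_i)}{f(0)}\Big)^{-1}
\le L_m .
\]
The last inequality is strict unless all the $\alpha_i$ are integers.
\end{theorem}

\begin{proof}
Let $G$ be $f$ or $F$, and let $k,\varepsilon,N,\tau$ correspond to $\deg G$ as
in \eqref{param}. Up to a positive factor,
$G(x)=(n-x)^\varepsilon g(x-1)$, where $g=(y-\tau)U(x)U(x-1)$ and $U$ is
proportional to $\prod(x_i-1-x)$. We claim that all the coefficients $g_l$ of
$g$ in the basis $K_l^{(N)}$ are non-negative. We have $g_0\ge0$ by
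\eqref{adj}, which settles the case $k=1$. Let $k\ge2$, put
$\sigma=\min\{\tau,\lambda_k\}$, and give $U$ the leading coefficient of $A$.
We check the hypotheses of Proposition \ref{compare}.

If $\deg G<m$, then $\tau\ge\lambda_k$. So $v=0$, $u\ge1/2$ and
$g_0\ge0=buv$.

If $\deg G=m$, then $\sigma=\tau\in(\lambda_{k-1},\lambda_k)$, and $g^*$
corresponds to $f^L$. Lemma \ref{round} and the choice of $F$ give
$g_0\ge g_0^*$. By \eqref{uv}, the zeros of $P$ in the variable $y$ are the
eigenvalues of $J_k$ with its last diagonal entry replaced by
$\sigma-b_{k-1}/u$. They are at least $-N-q$, because $\alpha_i\le n$. The same
then holds for that diagonal entry, so
\begin{equation}\label{ulow}
u\ge\frac{b_{k-1}}{\sigma+N+q}\ge\frac\eta4 .
\end{equation}

This proves the claim. By \eqref{shift} and \eqref{times}, up to the same
positive factor,
\begin{equation}\label{coef}
G_j=\sum_{l\ge j}g_l'\,,\qquad
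g_l'=\begin{cases}g_l,&\varepsilon=0,\\
\big(lg_{l-1}+(n-1-l)g_l\big)/q,&\varepsilon=1.\end{cases}
\end{equation}
So the $G_j$ are non-increasing, and the top one is positive. The statements
about $L_m$ follow from \eqref{quad} and Lemma \ref{round}.
\end{proof}

\begin{corollary}
There are absolute constants $c,C>0$ such that the conclusions of Theorem
\ref{feasible} hold whenever $n\ge Cq$ and $(q-1)n-qd\le cn$.
\end{corollary}

\begin{proof}
Take $k=\lfloor n/(2C_0q)\rfloor\ge2$ and $N=n-1$. Then
$\lambda_k\ge b_{k-1}\gg n$, while $\tau=(q-1)n-qd+1\le cn+1$. For suitable $c$
and $C$ we get $d>\delta_{2k-1}$, so $m<2k$.
\end{proof}

\section{Optimality of the refinements for $q\ge3$}

Fix $q\ge3$. We consider sequences of pairs $(n,d)$ with $n\to\infty$ and
$m=O(\sqrt n)$; constants may now depend on $q$ and on this bound. The
parameters $k,\varepsilon,N,\tau$ refer to the degree $\mu$ of $F$. We keep the
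notation of the proof of Theorem \ref{feasible} and rescale $F$ so that
$F(x)=(n-x)^\varepsilon g(x-1)$. For the measure of Lemma \ref{measure} put
\[
B_j=\frac1{\nu(0)}\int Q_j^{(n)}\,d\nu .
\]
These numbers are discrete analogs of the test functions of \cite{BDB,BD} (see
also \cite[Theorem 5.47]{Lev}); degrees of order $\sqrt n$ already appear in
\cite{BDB} for spherical codes. We have $B_1=\dots=B_\mu=0$.

\begin{lemma}\label{test}
If $B_j\ge0$ for all $j\le n$, then $\LP_q(n,d)=F(0)/F_0$. Otherwise
\begin{equation}\label{strict}
\LP_q(n,d)<\min\{F(0)/F_0,\ f(0)/f_0\}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from Theorem \ref{feasible}, Lemma \ref{measure} and
\eqref{chain}. Suppose that $G\in\{f,F\}$ is optimal, and let $\tilde\nu$ be an
optimal measure. Equality holds in \eqref{chain}, and $G_j>0$ for
$j\le\deg G$, so $\tilde\nu$ is exact in degree $\deg G$. If $\deg G=\mu$, then
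$G_0=\int G\,d\nu\le G(0)\nu(0)$. So $F$ is optimal too, and $\tilde\nu$ is
supported on the zeros of $xF$. If $\deg G>\mu$, the same follows from
$0\le\E_n[xF]=\int xF\,d\tilde\nu\le0$. There are at most $\mu+1$ such zeros,
so $\tilde\nu=\nu$ by interpolation. Hence all $B_j\ge0$.
\end{proof}

\subsection{Asymptotics of the extremal polynomial}

\begin{lemma}\label{degree}
For large $n$ we have $\mu\ge m-2$. If $m$ is even and $d=\delta_m+o(1)$, then
$\mu=m$.
\end{lemma}

\begin{proof}
For $i=O(\sqrt n)$, a bounded change of a length $N\sim n$ changes the entries
of $J_i$, and hence $\lambda_i(N)$, by $o(1)$. So \eqref{param} gives
\begin{equation}\label{gap}
\delta_{2i-1}-\delta_{2i}=(q-1)/q+o(1).
\end{equation}
Suppose $\mu<m$. Then $0\le\tau-\lambda_k=o(1)$. For $k\ge2$ this is part of
Proposition \ref{compare}, and for $k=1$ we have $\tau=-g_0\le0=\lambda_1$.
Thus $\delta_\mu-o(1)\le d\le\delta_{m-1}\le\delta_\mu$, and both claims follow
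from \eqref{gap}.
\end{proof}

If $G=G(0)\sum_l\pi_lQ_{\deg G-l}$ with all $\pi_l\ge0$, we call
$\sum\pi_lz^l$ the \emph{profile} of $G$. Convergence of profiles means
$\ell^1$-convergence of their coefficients. Put
\[
\theta=\frac1{q-1}\le\frac12,\qquad Y(z)=(1-\theta)z+\theta z^2,\qquad
\ell_\vartheta(z)=\frac{1+\vartheta z}{1+\vartheta}.
\]

\begin{lemma}\label{limit}
We have $F_2/F_0\to0$ and $F(0)/F_0\ll nr_{k-1}^{(n)}$. Along a subsequence,
$\varepsilon$ is constant, $m^2/(4n)\to\gamma$, $F_1/F_0\to\beta\in[0,1]$, and
the profile of $F$ tends to a series $\Pi$. For some $\vartheta\in[0,\theta]$,
one of the following holds:
\begin{itemize}
\item[(I)] $\Pi=\ell_\vartheta\exp(\gamma(Y-1))$;
\item[(II)] $\Pi=\ell_\vartheta^2\exp(\gamma(Y-1))$ and
$\beta=\vartheta/(1+\vartheta)$.
\end{itemize}
If $\varepsilon=1$, then {\rm(I)} holds with $\vartheta=\theta$.
\end{lemma}

\begin{proof}
We pass to subsequences freely. By Lemma \ref{degree}, $k^2/n\to\gamma$. By
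\eqref{coef},
\begin{equation}\label{F012}
\begin{gathered}
F_0=\Big(\frac nq\Big)^\varepsilon\sum_lg_l,\qquad
F_0-F_1=\Big(\frac{n-1}q\Big)^\varepsilon g_0,\\
F_2=\Big(\frac nq\Big)^\varepsilon
\Big(\sum_{l\ge2}g_l+\frac{2\varepsilon g_1}{n}\Big).
\end{gathered}
\end{equation}
Identity \eqref{times} says that
$(n-x)Q_l^{(n-1)}=n(Q_{l+1}^{(n)}+\theta Q_l^{(n)})/(1+\theta)$. By
\eqref{shift}, the coefficients of $Q_l^{(n-1)}(x-1)-Q_l^{(n)}(x)$ in the basis
$Q_j^{(n)}$ are non-negative, with sum $O(l/n)$. Hence
$F(0)\sim n^\varepsilon g(0)$, and the limit profile of $F$ is that of $g$ (in
length $N$) multiplied by $\ell_\theta^{\,\varepsilon}$.

If $k=1$, then $\gamma=0$ and the profile of $g=y-\tau$ is $\ell_t$ with
$t=-\tau/((q-1)N)$. Here $0\le t\le\theta$ if $\varepsilon=0$. If
$\varepsilon=1$, then $d\le\delta_1$ and $t\to0$. Also $g(0)\ll n(g_0+g_1)$.
All claims follow in this case.

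Let $k\ge2$; until the end of the proof $r_j$ and $Q_j$ refer to length $N$. By
Proposition \ref{compare}, $g_l=(1+o(1))g_l^*$ uniformly in $l\ge1$. We have
\begin{equation}\label{g1}
g_1^*=\frac{\E_N[yPA]}{r_1}=\frac{b^2(u^2+v^2)+\sigma buv}{(q-1)N}
\asymp b\zeta=k .
\end{equation}
Lemmas \ref{shape}(a) and \ref{lin}(d) give $g_l^*\ll b(3C\zeta)^l$. So
$\sum_{l\ge2}g_l=o(g_1)$ and $F_2/F_0\to0$. Since $g_0,g_0^*\ll b=o(g_1r_1)$,
the polynomials $g$ and $PA$ have the same limit profile, and
$g(0)\sim P(0)A(0)$. Now
\[
P=b\sqrt{r_k}\,(uQ_k+v\zeta Q_{k-1}),\qquad
A=\sqrt{r_{k-1}}\,(uQ_{k-1}+\zeta_{k-1}Q_{k-2}+\cdots),
\]
where the omitted coefficients have sum $O(\zeta^2)=o(u)$ by Lemma
\ref{shape}(a). In particular $g(0)\ll br_{k-1}/\zeta$, so
$F(0)/F_0\ll r_{k-1}/\zeta^2\ll nr_{k-1}$.

Let $t=\lim\zeta_{k-1}/u$. If $\mu<m$, then $u\ge1/2$ and $t=0$. If $\mu=m$,
then $t\le\theta$ by \eqref{ulow}, as $b_{k-1}=(q-1)(N-k+2)\zeta_{k-1}$. If
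$\mu=m=2k$, then $d\le\delta_{2k-1}$ gives
\[
0\le K_k^{(N+1)}(d-1)=K_k^{(N)}(d-1)+(q-1)K_{k-1}^{(N)}(d-1).
\]
Thus $v\le(q-1)\zeta u$, so $u\ge1/4$ and again $t=0$.

If $t=0$, the profiles of $P$ and $A$ tend to $1$. If $t>0$, then
$\varepsilon=0$ and $u\to0$. By \eqref{uv}, $bv\sim b_{k-1}$, so
$v\zeta\sim\zeta_{k-1}$ and both profiles tend to $\ell_t$. Moreover,
$g_0\sim b_{k-1}u$ and $g_1\sim b_{k-1}\zeta_{k-1}$, whence $\beta=t/(1+t)$ by
\eqref{F012}.

Finally, apply the product rule to $Q_iQ_j$ with $k-2\le i,j\le k$. The overlap
of the supports of $X$ and $X'$ is hypergeometric and tends to the Poisson law
with mean $\gamma$. Independently, each common position lowers the weight $i+j$
by $2$ with probability $\theta$, and by $1$ otherwise. So the profile of $PA$
tends to $\ell_t^2\exp(\gamma(Y-1))$. We obtain (I) with
$\vartheta=\varepsilon\theta$ if $t=0$, and (II) with $\vartheta=t$ if $t>0$.
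\end{proof}

\subsection{The test functions}

Put $I=\lceil\sqrt{n/\log n}\,\rceil$. In this subsection the length is $n$.
Along a subsequence as in Lemma \ref{limit}, define
\begin{equation}\label{calB}
\begin{gathered}
\mathcal B(z)=\sum_{i\ge0}\mathcal B_iz^i
=\frac{1-\beta+\beta z}{(1-z)\Pi(z)}=(1-\beta'+\beta'z)H(z),\\
H(z)=\frac{\exp(\gamma(1-Y(z)))}{(1-z)\ell_\vartheta(z)},
\end{gathered}
\end{equation}
where $\beta'=\beta$ in case (I) and $\beta'=0$ in case (II).

\begin{lemma}\label{near}
We have $B_{\mu+1}\ge0$ and
$\max_{1\le i\le I}|B_{\mu+i}-\mathcal B_{i-1}|\to0$.
\end{lemma}

\begin{proof}
Let $\sum_l\pi_l^{(i)}z^l$ be the profile of $FQ_i$. The integral of
$FQ_i/F(0)$ with respect to $\nu$ is $\nu(0)=F_0/F(0)$, and the coefficient of
$Q_0$ in this polynomial is $F_i/F(0)$. Therefore
\begin{equation}\label{renewal}
\sum_{l=0}^{i-1}\pi_l^{(i)}B_{\mu+i-l}=1-F_i/F_0\qquad(1\le i\le I).
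\end{equation}
For $i=1$ this gives $B_{\mu+1}\ge0$. By the product rule, the profiles of
$FQ_i$ and $F$ are at $\ell^1$-distance at most $2I\mu/n=o(1)$. So the matrix
of \eqref{renewal} differs by $o(1)$, in the $\ell^\infty$ operator norm, from
the triangular Toeplitz matrix of $\Pi$. The latter has a uniformly bounded
inverse, because $1/\Pi$ is analytic for $|z|<2$. The right-hand sides tend
uniformly to $1-\beta,1,1,\dots$, since $0\le F_i\le F_2$ for $i\ge2$. The
solution of the limit system is $(\mathcal B_{i-1})_{i}$, and the claim
follows.
\end{proof}

\begin{lemma}\label{far}
$B_j\to1$ uniformly for $\mu+I<j\le n$.
\end{lemma}

\begin{proof}
Put $h=k-1$. As $1/\nu(0)\ll nr_h$, it suffices to show that
$W:=r_h\nu(x)|Q_j(x)|\le n^{-3}$ for all $x\in D$ and large $n$. By
\eqref{edge}, $x/n\ge(q-1)/q-o(1)$. Hence $t:=|Q_1(x)|\le1/2$ and
$1-x/n+\theta^2x/n\le2/3$.

First let $j\ge n^{2/3}$ and $p=j/n$. We use a Cauchy estimate of a type known
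for $q=2$ (cf.\ \cite{DILV}). By \eqref{gen}, $\binom njp^j(1-p)^{n-j}Q_j(x)$
is the coefficient of $z^j$ in $(1-p+pz)^{n-x}(1-p-\theta pz)^x$. For $|z|=1$,
the inequality of arithmetic and geometric means bounds the modulus of this
function by
\[
\big((1-p)^2+2tp(1-p)+\tfrac23p^2\big)^{n/2}\le(1-p/3)^{n/2}.
\]
So $|Q_j(x)|\le(n+1)\exp(-j/6)$. This suffices, since
$r_h=\exp(O(\sqrt n\log n))$.

Now let $j<n^{2/3}$ and $\xi=3\sqrt{j/n}\le3n^{-1/6}$. By \eqref{rec}, both
$Q_j$ and $Q_h$ are products of factors $(Q_1-t_i)/(1-t_i)$ with
$|t_i|\le\xi$. As $2h\le\mu$, we have $j-2h>I$ and
$r_h\nu(x)Q_h(x)^2\le r_h\E_n[Q_h^2]=1$. Thus, for $t\ge2\xi$,
\[
W\le\Big(\frac{(t+\xi)(1+\xi)}{(t-\xi)(1-\xi)}\Big)^{2h}
\Big(\frac{t+\xi}{1-\xi}\Big)^{I}.
\]
If $t\ge n^{-1/12}$, this is at most $\exp(O(n^{5/12}))(3/5)^I$. If
$2\xi\le t<n^{-1/12}$, it is at most $4^{2h}(2n^{-1/12})^I$. Finally, if
$t<2\xi$, then $W\le r_h(4\xi)^j$. With $C=144q$ we have
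$r_h(4\xi)^{2h}\le(Cj)^h/h!\le\exp(Cj)$, so
$W\le\exp(2Ch)(4\xi\exp C)^I$. All three bounds are below $n^{-3}$ for large
$n$, because $h=o(I\log n)$ and $n^{5/12}=o(I)$.
\end{proof}

\subsection{The exact value and its range}

\begin{theorem}\label{exact}
Fix $q\ge3$ and $\Lambda>0$, and let $m$ be the Levenshtein degree of $d$.

{\rm(a)} If $\Lambda<2$ and $n\ge n_0(q,\Lambda)$, then
\[
\LP_q(n,d)=F(0)/F_0\qquad\text{for every $d$ with $m\le\Lambda\sqrt n$.}
\]

{\rm(b)} If $\Lambda>2$, then for infinitely many $n$ the strict inequality
\eqref{strict} holds for some $d$ with $m\le\Lambda\sqrt n$.

{\rm(c)} If $\Lambda>4$ and $n\ge n_0(q,\Lambda)$, then \eqref{strict} holds
for every $d$ with $4\sqrt n\le m\le\Lambda\sqrt n$.
\end{theorem}

\begin{proof}
For (a) and (c), suppose there is a sequence of counterexamples with
$n\to\infty$, and pass to a subsequence as in Lemma \ref{limit}.

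(a) Here $\gamma<1$. In the series
\[
\log\frac{H(z)}{H(0)}=\sum_{j\ge1}\frac{1+(-\vartheta)^j}{j}z^j
-\gamma(1-\theta)z-\gamma\theta z^2
\]
the coefficient of $z$ is at least $(1-\gamma)(1-\theta)>0$, that of $z^2$ is
at least $1/2-\gamma\theta>0$, and all later ones are positive. So all
coefficients of $H$ are positive. They tend to $1$, since $(1-z)H(z)$ is
analytic for $|z|<2$ and equals $1$ at $z=1$. Hence
$\inf_{i\ge1}\mathcal B_i>0$. Lemmas \ref{near} and \ref{far} give $B_j\ge0$
for all $j$ when $n$ is large. By Lemma \ref{test}, this is a contradiction.

(c) Here $\gamma\ge4$. Comparing the factors in \eqref{calB} one by one, we get
\[
\frac{|\mathcal B(\sqrt{-1}/2)|}{\mathcal B(1/2)}
\ge\frac1{\sqrt2}\cdot\frac1{\sqrt5}\cdot\exp(\gamma/2)>1 .
\]
So some $\mathcal B_i$ is negative. Lemmas \ref{near} and \ref{test} again give
a contradiction.

(b) Fix $1<\gamma_1<\gamma_2<\Lambda^2/4$ and let $k\to\infty$. Let $N$ run
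through the multiples of $q$ in $[k^2/\gamma_2,k^2/\gamma_1]$. Then
$\lambda_k(N)$ changes by $o(1)$ at each step, and by \eqref{edge} its total
increase tends to infinity. Hence $0<\lambda_k(N)-\tau=o(1)$ for one of these
$N$ and some multiple $\tau$ of $q$. Put $n=N+2$ and $d=1+((q-1)N-\tau)/q$.
Then $0<d-\delta_{2k}=o(1)$, so $m=\mu=2k$ by \eqref{gap} and Lemma
\ref{degree}.

We saw in the proof of Lemma \ref{limit} that $u\ge1/4$ at $\sigma=\tau$, and
$u$ increases with $\sigma$ by \eqref{deriv}. Integrating the second formula of
\eqref{deriv} over $[\tau,\lambda_k]$, we get $bv/u=o(k)$. So
$g_0=buv+O(\eta^2b)=o(k)$, and \eqref{F012} and \eqref{g1} give $\beta=1$.
Along a subsequence we thus have $\mathcal B=zH$ with $\vartheta=\theta$ and
$\gamma\ge\gamma_1$. Therefore $\mathcal B_2=H(0)(1-\gamma)(1-\theta)<0$. So
$B_{\mu+3}<0$ for large $n$, and Lemma \ref{test} applies.
\end{proof}

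By \eqref{param} and \eqref{edge}, for fixed $q$ we have
\begin{equation}\label{scale}
(q-1)n-q\delta_m\sim\sqrt{2(q-1)mn}\qquad(m\to\infty,\ m=o(n)).
\end{equation}
Thus $m\sim2\sqrt n$ corresponds to $(q-1)n-qd\sim2\sqrt{q-1}\,n^{3/4}$, as
stated in the introduction.

\subsection{On the conjecture of Boyvalenkov, Danev and Stoyanova}

The optimality test in \cite[Section 4.2]{BDS} has two parts: non-negativity of
the weights at the zeros of $f$, and $n-m$ further inequalities. It is noted
there that the first part can fail in higher degrees. In the range of Theorem
\ref{exact}(a) the second part can be dropped.

\begin{corollary}
Let $q\ge3$, $\Lambda<2$, $n\ge n_0(q,\Lambda)$ and $m\le\Lambda\sqrt n$. Then
$\LP_q(n,d)=f(0)/f_0$ if and only if some non-negative measure on $0$ and the
zeros of $f$ in $D$ is exact in degree $m$. For $m=3$ this is always so. Thus
the bound of \cite[Theorem 4.4]{BDS} equals $\LP_q(n,d)$ for $q\ge3$ and
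$n\ge n_0(q)$.
\end{corollary}

\begin{proof}
Necessity follows from equality in \eqref{chain}. Given such a measure
$\tilde\nu$, we have $F_0\le F(0)\tilde\nu(0)=F(0)f_0/f(0)$, so $f$ is optimal
by Theorems \ref{feasible} and \ref{exact}(a).

Let $m=3$. For a paired cubic $G$, formula \eqref{quad} gives
$\E_n[xG]=\E_n[xf^L]+\rho_1\alpha_1G(\alpha_1)$, and this is largest for $G=f$.
So if $\mu=3$, we may take $F=f$. If $\mu<3$, then $\tau=0$ as in the proof of
Lemma \ref{degree}, that is, $d=\delta_\mu$. Hence $\mu=2$ and
$0=\E_n[xF]=\rho_1\alpha_1F(\alpha_1)$. So $\alpha_1=n$, and \eqref{quad} gives
$F(0)/F_0=L_3=f(0)/f_0$.
\end{proof}

Conjecture 3.1 of \cite{BDS} asks for a constant $s_q$ such that $f$ is optimal
whenever $1-2d/n<s_q$. A value $s_q\le-1+2/q$ concerns only the Plotkin range
$d/n>(q-1)/q$, where $f=d-x$ and there is nothing to refine.

\begin{corollary}
For every $q\ge3$, the statement of \cite[Conjecture 3.1]{BDS} is false for
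each $s_q>-1+2/q$. It fails at every sufficiently large length.
\end{corollary}

\begin{proof}
By \eqref{scale}, for all large $n$ there is an integer $d$ with
$4\sqrt n\le m\le5\sqrt n$, and $1-2d/n\to-1+2/q$ for such $d$. Apply Theorem
\ref{exact}(c).
\end{proof}

\end{document}
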